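# How Much Can a Dynamic Data Type Save? Tight Round Complexity of Distributed Optimization on Finite Grids

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributed training sends numbers between devices, and each number comes from a finite grid. A recent proposal is to rescale this grid as training proceeds. We determine what any choice of grids can achieve when the server combines the received vectors linearly. Suppose the grid has $M$ levels and is chosen $S$ times. For a fixed number of workers and large dimension $d$, strongly convex problems with condition number $\kappa$ take $\Theta(\tau\sqrt\kappa\log(1/\varepsilon))$ rounds, where $\tau$ is the least positive integer with

$$M\tau\log(2\tau)\ \ge\ \log d+\frac{\log(1/\varepsilon)}{S}.$$

The lower bound covers all grids, rounding rules, error-feedback mechanisms and momentum schemes, including randomized ones. A deterministic method attains it. The word length needed to match uncompressed optimization is therefore $\log\log(d/\varepsilon)$ bits for a static type and $\log\log d$ bits for a dynamic one, up to additive constants. We also obtain tight bounds for nonconvex problems and for nonlinear coordinatewise servers.

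## 1 Introduction

Large models are trained on many machines. Each machine computes gradients on its own data, and a server turns their messages into a new model. Moving these messages can cost more than computing them, so they are sent in low precision.

A designer must then decide how many values the number format should have, where to place them, and how often to change them. A convergence proof for one algorithm shows that a particular choice is sufficient. It leaves open whether a better algorithm could use a smaller format, for example by correcting rounding errors in later rounds. This paper settles that question with matching upper and lower bounds.

### 1.1 Compression

A compressor with finitely many outputs makes an absolute error near zero and overflows on large inputs. We keep track of both effects.

**Definition 1** (Accuracy on a range). *A map $\mathcal D:\mathbb R^d\to\mathbb R^d$ is **$(\alpha,\delta)$-accurate up to $U$** if*

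$$\|\mathcal D(z)-z\|^2\le\alpha\|z\|^2+\delta\qquad\text{whenever }\|z\|_\infty\le U.$$

Logarithms are binary. The letters $c,C$ denote positive constants, absolute unless stated otherwise.

## 2 Related Works and Our Contribution

DIANA (Mishchenko et al., 2019), EF21 (Richtárik et al., 2021) and DASHA (Tyurin & Richtárik, 2022) compress differences that vanish as the iterates converge. Our starting point is the paper *Dynamic Compression in Distributed Communications for Reduction of Transmission Losses*, cited as [DC]. It observes that a finite grid leaves these methods with an error floor, and proposes shrinking the grid or fitting it to percentiles of the messages. Its analysis assumes that overflow does not occur and gives no lower bounds.

Shrinking quantizers were earlier shown to preserve linear convergence by Magnússon et al. (2019) and Michelusi et al. (2021). Lin et al. (2020) obtained sharp rates for one worker with vector quantizers. For a single vector, $O(\log d)$ geometric levels give constant relative error (Horváth et al., 2022). Vectors spread over many scales are the familiar obstruction to using fewer; compare Bollobás & Nikiforov (2004). Such a one-shot obstruction does not show that the cost recurs at every optimization step.

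Existing lower bounds are mainly of two kinds. Some count bits and do not see the grid (Tsitsiklis & Luo, 1987; Mayekar & Tyagi, 2020; Lin et al., 2020). Others let an adversary select the compressor or the error (Huang et al., 2022; Vasin & Gasnikov, 2026). To our knowledge, the complexity under the *best* sequence of grids was unknown. Our contributions are as follows.

• **A tight law for data types.** Theorem 1 gives the round complexity jointly in the grid size, number of grids, dimension, condition number and accuracy. Theorem 2 treats nonconvex problems, where rescaling gains at most a constant factor in high dimension.

• **An optimal format.** With suitable fixed weights, $\tau$ binary digits cover $\Theta(\tau\log\tau)$ binary orders of magnitude at constant relative precision. Ordinary positional weights cover only $\Theta(\tau)$. We combine this format with acceleration and prove that it never overflows.

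• **Nonlinear decoding.** Any server that decodes coordinates separately needs $\Omega(\log\log d)$ bits per coordinate for each step of the optimal uncompressed method (Theorem 3).

• **Why static types stall.** With a static grid and constant coefficients, exact convergence is possible only for countably many minimizers. On an integer grid, a server of order $m$ needs $\Omega(\varepsilon^{-1/m})$ rounds to settle within $\varepsilon$, and this exponent is optimal (Theorem 4).

Several tools come from elsewhere. Lemma 1 is an argument of Goemans, reported by Radzik (1998); a matching example is due to Goldmann. Lemma 2 adapts constructions for coin weighing and threshold gates (Lindström, 1965; Cantor & Mills, 1966; Håstad, 1994). Algorithm 1 combines acceleration, difference compression and error feedback, as do Gao et al. (2025). Our hard functions build on the chains of Nesterov (2004) and Carmon et al. (2020) and on the wall function of Bubeck et al. (2019). The main new ingredient is a strongly convex chain that advances only when the iterate matches the current direction in both angle and scale.

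## 3 Main Part

We consider

$$\min_{x\in\mathbb R^d}\Big\{f(x)=\frac1n\sum_{i=1}^nf_i(x)\Big\},$$

where worker $i$ has a first-order oracle for $f_i$ and the initial point is $x^0=0$. We use one of two assumptions.

**Assumption 1** (Nonconvex case). *Each $f_i$ is $L$-smooth, $f(0)-\inf f\le\Delta$, and $\|\nabla f_i(0)\|^2\le2L\Delta$. An $\varepsilon$-solution satisfies $\|\nabla f(x)\|\le\varepsilon$. We put $\mathcal N=L\Delta/\varepsilon^2$.*

**Assumption 2** (Strongly convex case). *Each $f_i$ is convex and $L$-smooth, $f$ is $\mu$-strongly convex, $\|x^*\|\le R$, and $\|\nabla f_i(0)\|\le LR$. An $\varepsilon$-solution satisfies $\|x-x^*\|\le\varepsilon R$. We put $\kappa=L/\mu$, $\ell=\log(1/\varepsilon)$ and $\mathcal N=\sqrt\kappa\,\ell$.*

In both cases the optimal number of rounds without compression is $\Theta(\mathcal N)$.

### 3.1 New Definitions

**Definition 2** (Grid method). *In round $t=0,1,\dots$, worker $i$ queries its oracle at $x^t$ and sends $q_i^t\in\mathcal A_t^d$, where $\mathcal A_t\subset\mathbb R$ has at most $M$ elements. With $q^t=\sum_iq_i^t$, the server chooses*

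$$x^{t+1}\in\operatorname{span}\{q^0,\dots,q^t\}.$$

*Grids, messages and coefficients may depend arbitrarily on a random seed and on all oracle answers obtained so far.*

Describing a grid is free, and a message need not be a rounded gradient. This freedom strengthens the lower bounds. In our algorithms the grids and coefficients are predetermined, and each worker uses only its own gradients.

**Definition 3** (Number of data types). *A grid method **uses $S$ types** if every run splits into at most $S$ intervals of rounds, called phases, with the following property. In a phase starting at $t_0$, the grid is constant and there are scalars $h_1,h_2,\dots$ such that, for every round $t$ of the phase,*

$$x^{t+1}\in\sum_{s=t_0}^{t}h_{t+1-s}\,q^s+\operatorname{span}\{q^s:s<t_0\}.$$

*The method is **static** if $S=1$. The value $S=\infty$ imposes no restriction.*

With zero initial shifts and a fixed grid, EF21 and DASHA are static with $h_j=-\gamma j/n$. So is DIANA, with $h_j=-\gamma(1+\alpha(j-1))/n$. Each grid update in [DC] starts a new phase. Sparsification before rounding is also covered.

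**Definition 4** (Coordinatewise method). *Workers query at $x^t$ and send one of $M$ symbols per coordinate. The server also receives $\lfloor d^{1/10}\rfloor$ bits of side information per round. Coordinate $j$ of $x^t$ is an arbitrary function of $j$, $t$, the seed, the earlier side information and the earlier symbols in coordinate $j$.*

For any of these classes, $T^*$ is the least $T$ for which some method, on every instance, has an $\varepsilon$-solution among $x^0,\dots,x^T$ with probability at least $1/2$. We define

$$\Psi(M,\Lambda)=\min\{\tau\in\mathbb Z_{\ge1}:M\tau\log(2\tau)\ge\Lambda\}=\Theta\Big(1+\frac{\Lambda/M}{\log(2+\Lambda/M)}\Big).$$

Multiplying $\Lambda$ by a constant changes $\Psi$ by at most a constant factor.

### 3.2 Optimal Data Type

The quantity that governs the complexity is the number of scales that a few rounds can express. Call a sequence of nonzero reals a *doubling chain* if each term has at least twice the modulus of its predecessor.

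**Lemma 1.** *Let $\vartheta\in\mathbb R^P$ and $s\ge1$. Every doubling chain in $\{\langle y,\vartheta\rangle:y\in\mathbb Z^P,\ \|y\|_1\le s\}$ has length at most $1+(P+1)\log(3s+1)$.*

Thus $\tau$ digits with $M$ levels express $O(M\tau\log(2\tau))$ scales. The next lemma attains this order with no gaps between the scales.

**Lemma 2.** *For $M\ge2$ and $E\ge1$ there are a grid $\mathcal A$ with at most $M$ levels and weights $w_1,\dots,w_r$, with $r=O(\Psi(M,E))$, such that every real $z$ with $|z|\le2^E$ has digits $a_1,\dots,a_r\in\mathcal A$ satisfying*

$$\Big|\sum_jw_ja_j-z\Big|\le\max\{|z|/6,\ 1\}.$$

Multiplying the grid by a unit $\upsilon>0$ and encoding each coordinate gives a compressor that is $(1/32,d\upsilon^2)$-accurate up to $2^E\upsilon$.

### 3.3 Method Implementation

**Algorithm 1** Accelerated method on a finite grid

1. **Input:** $\eta=1/(4\sqrt\kappa)$, $\beta=1-\eta$, $\gamma=\eta^2/(\beta\mu)$, $y^0=0$. Variables with index $-1$ are zero.
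2. **For** $k=0,1,\dots$:
   - Worker $i$ forms $z_i^k=\nabla f_i(y^k)-g_i^{k-1}-\beta e_i^{k-1}$.
   - It sends $\hat z_i^k=\mathcal D_k(z_i^k)$, one digit per coordinate per round.
   - It sets $g_i^k=g_i^{k-1}+\hat z_i^k$ and $e_i^k=\hat z_i^k-z_i^k$.
   - The server sets $g^k=g^{k-1}+\frac1n\sum_i\hat z_i^k$ and
   $$p^k=\beta p^{k-1}+\eta\Big(y^k-\frac{g^k}\mu\Big),\qquad y^{k+1}=\frac{y^k-\gamma g^k+\eta p^k}{1+\eta}.$$

**Lemma 3.** *Let Assumption 2 hold and put $\Gamma_k=2L^2R^2(1-\eta/2)^k$. If each $\mathcal D_k$ is $(1/32,\eta\Gamma_k/6)$-accurate up to $\sqrt{11n\Gamma_k}$, then no input exceeds this range and*

$$\|y^k-x^*\|^2\le4\kappa R^2(1-\eta/2)^k.$$

### 3.4 Convergence Analysis

Let $C_0$ be a sufficiently large absolute constant.

**Theorem 1** (Strongly convex case). *Let Assumption 2 hold with $\kappa\ge C_0$, $\varepsilon\le1/\kappa$ and $d\ge(n\mathcal N)^{C_0}$. For $M\ge2$ and $1\le S\le\infty$, put $\Lambda=\log d+\ell/S$. Grid methods with $M$ levels and $S$ types satisfy*

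$$c\,\mathcal N\,\Psi\Big(M,\frac{\Lambda}{\log(2n)}\Big)\ \le\ T^*\ \le\ C\,\mathcal N\,\Psi(M,\Lambda).\tag{1}$$

*The upper bound is attained at the last iterate of a deterministic method that rescales one grid on a predetermined schedule.*

For fixed $n$ the bounds match. In particular, percentile grids and data-dependent triggers cannot improve the worst-case order over a schedule. Measuring word length by $\log M$, we obtain:

| Data type | Word length for $O(\mathcal N)$ rounds, up to $\pm O(1)$ | Order of slowdown with one bit |
|---|---|---|
| Static | $\log\log(d/\varepsilon)$ | $\log(d/\varepsilon)/\log\log(d/\varepsilon)$ |
| $S$ types | $\log\Lambda$ | $\Lambda/\log\Lambda$ |
| Fully dynamic | $\log\log d$ | $\log d/\log\log d$ |

**Theorem 2** (Nonconvex case). *Let Assumption 1 hold with $\mathcal N\ge C_0$ and $d\ge(n\mathcal N)^{C_0}$. Then (1) holds with $\Lambda=\log d$ for all $M\ge2$ and $S\ge1$.*

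**Theorem 3** (Nonlinear servers). *Fix $n$. Under the hypotheses of either theorem, coordinatewise methods satisfy*

$$T^*=\Theta\Big(\mathcal N\Big(1+\frac{\log\log d}{\log M}\Big)\Big).$$

These results ask for one accurate iterate. Staying accurate is harder for a static method. We say that it has *order $m$* if $\sum_jh_jz^j$ is a ratio of polynomials of degree at most $m$. EF21, DIANA and DASHA have order 2.

**Theorem 4** (Static types). *Let $d=1$ and $f_i(x)=(x-a)^2/2$ with $a\in[0,1]$. Fix a static grid and coefficients $(h_j)$ that do not depend on $a$.*

1. *Only countably many $a$ admit a message sequence with $x^t\to a$.*
2. *Suppose the method has order $m$ and its grid is a multiple of a subset of $\{-Q,\dots,Q\}$. Let $\varepsilon\le1/2$. If every $a$ admits messages with $|x^t-a|\le\varepsilon$ for all $t\ge T$, then $T\ge c(m,n,Q)\,\varepsilon^{-1/m}$.*

*The exponent is optimal. Under Assumption 2 with fixed $m,n,d,\kappa$, a static method of order $m$ with $Q=2^m$ reaches and stays at an $\varepsilon$-solution after $O(\varepsilon^{-1/m}\log(1/\varepsilon))$ rounds.*

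## 4 Discussion

A data type must cover two ranges: the spread among the coordinates of one update, and the decay of updates over time. Rescaling removes the second and leaves the first.

The lower bounds require gradients to be evaluated at the server's iterates. They do not cover decoders that mix coordinates, such as random rotations and vector quantizers, or formats with a separate scale for every small block. The two sides of (1) can differ by a factor $O(\log(2n))$. The constants are large, so the results do not prescribe word lengths for particular hardware.

## A Compressors Analysis

*Proof of Lemma 1.* Let $y_1,\dots,y_r$ give the chain. After changing their signs and scaling $\vartheta$, the system

$$\langle y_1,\vartheta\rangle\ge1,\qquad\langle y_{i+1}-2y_i,\vartheta\rangle\ge0\quad(i<r)$$

is feasible. Hence it has a solution $\vartheta'$ obtained by solving a nonsingular square subsystem with equality and setting the other variables to zero. In Cramer's rule the denominator is a nonzero integer. The numerator has at most $P$ rows, each of $\ell_1$-norm at most $3s+1$. Therefore $\|\vartheta'\|_\infty\le(3s+1)^P$, and

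$$2^{r-1}\le\langle y_r,\vartheta'\rangle\le s(3s+1)^P.\qquad\square$$

*Proof of Lemma 2.* We first use the digits $0,\pm1$. Let $\tau=2^\nu$ and index the digit positions by $x\in\{\pm1\}^\nu$. The characters $\chi_I(x)=\prod_{i\in I}x_i$ form a basis of $\mathbb R^\tau$. List the subsets of $[\nu]$ as $I_0,\dots,I_{\tau-1}$ by nondecreasing size, and put $e_j=\sum_{i\le j}|I_i|$. These integers increase strictly from $0$ to $\nu\tau/2$. Define $w$ by $\langle\chi_{I_j},w\rangle=2^{e_j}$.

For an integer $e\in(e_{j-1},e_j]$, choose $B\subset I_j$ with $|B|=e_j-e$. The vector

$$\sigma=\chi_{I_j}\prod_{i\in B}\frac{1+x_i}2=2^{-|B|}\sum_{B'\subseteq B}\chi_{I_j\setminus B'}$$

has entries in $\{0,\pm1\}$. The number $2^{|B|}\langle\sigma,w\rangle$ equals $2^{e_j}$ plus distinct smaller powers of two. So $\langle\sigma,w\rangle\in[2^e,2^{e+1})$. For $e=0$ use $\chi_\varnothing$. Thus words of length $\tau$ meet $E_0=1+\nu\tau/2\ge\tau\log(2\tau)/4$ consecutive dyadic intervals.

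For $M\ge3$, put $M'=\lfloor(M-1)/2\rfloor$ and take the grid $\{0\}\cup\{\pm2^{aE_0}:0\le a<M'\}$. Scaled copies of the words above meet $[2^e,2^{e+1})$ for every $0\le e<M'E_0$. For $M=2$, put $M'=1$ and write each ternary digit as the mean of two signs. In both cases some $\tau=O(\Psi(M,E))$ gives $M'E_0\ge E$.

Now encode $z$ greedily. If $|z|<2$, send the zero word. Otherwise choose $e$ with $2^{e+1}\le|z|<2^{e+2}$ and send a word with the sign of $z$ and modulus in $[2^e,2^{e+1})$. The remainder has modulus at most $3|z|/4$. After seven words it is at most $\max\{|z|/6,2\}$. Applying this with $E+1$ and halving the weights proves the lemma. $\square$

## B Per Iteration Progress

*Proof of Lemma 3.* Vectors without a worker index denote averages. Put $G_k=\nabla f(y^k)$ and

$$Z_k=\tfrac1n\sum_i\|z_i^k\|^2,\qquad E_k=\tfrac1n\sum_i\|e_i^k\|^2,\qquad D_k=\tfrac1n\sum_i\|\nabla f_i(y^k)-\nabla f_i(y^{k-1})\|^2.$$

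The updates give $g_i^k=\nabla f_i(y^k)+e_i^k-\beta e_i^{k-1}$. Hence, for $k\ge1$,

$$z_i^k=\nabla f_i(y^k)-\nabla f_i(y^{k-1})-(1+\beta)e_i^{k-1}+\beta e_i^{k-2},$$

so that

$$Z_k\le3D_k+12E_{k-1}+3E_{k-2}.\tag{2}$$

The corrected sequence $\tilde p^k=p^k+\eta e^k/\mu$ satisfies $\tilde p^k=\beta\tilde p^{k-1}+\eta(y^k-G_k/\mu)$. Define $V_k=f(y^k)-f^*+\frac\mu2\|\tilde p^k-x^*\|^2$. Smoothness and convexity of the $f_i$, strong convexity of $f$, and convexity of the squared norm give, respectively,

$$f(y^k)\le f(y^{k-1})+\langle G_k,y^k-y^{k-1}\rangle-\frac{D_k}{2L},$$

$$f(y^k)\le f^*+\langle G_k,y^k-x^*\rangle-\frac\mu2\|y^k-x^*\|^2,$$

$$\frac\mu2\|\tilde p^k-x^*\|^2\le\frac{\beta\mu}2\|\tilde p^{k-1}-x^*\|^2+\frac{\eta\mu}2\|y^k-x^*\|^2-\eta\langle G_k,\beta\tilde p^{k-1}+\eta y^k-x^*\rangle+\frac{\eta^2}{2\mu}\|G_k\|^2.$$

Add these with weights $\beta,\eta,1$. The inner products sum to

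$$\beta\langle G_k,(1+\eta)y^k-y^{k-1}-\eta\tilde p^{k-1}\rangle=-\beta\gamma\langle G_k,g^{k-1}+\beta e^{k-1}\rangle=-\frac{\eta^2}\mu\langle G_k,G_k-z^k\rangle.$$

Since $\eta^2/\mu=1/(16L)$ and $\langle G_k,z^k\rangle-\frac12\|G_k\|^2\le Z_k/2$, we get

$$LV_k\le\beta LV_{k-1}-\frac\beta2D_k+\frac{Z_k}{32}.$$

Let $W_k=LV_k+3E_k+E_{k-1}/2$. By (2) and $\beta\ge3/4$,

$$LV_k+\tfrac3{32}Z_k+\tfrac12E_{k-1}\le\beta LV_{k-1}+2E_{k-1}+\tfrac38E_{k-2}\le\beta W_{k-1}.\tag{3}$$

No property of the compressor has been used so far.

We show $W_k\le\Gamma_k$ by induction. Initially $Z_0\le L^2R^2$, so there is no overflow. Also $LV_0\le(\frac12+1+\frac1{16})L^2R^2$ and $3E_0\le(\frac3{32}+\eta)L^2R^2$, which gives $W_0\le\Gamma_0$.

If $W_{k-1}\le\Gamma_{k-1}$, then (3) gives $Z_k\le11\Gamma_k$, so every $z_i^k$ is within range. Thus $3E_k\le\frac3{32}Z_k+\eta\Gamma_k/2$, and (3) yields $W_k\le\beta\Gamma_{k-1}+\eta\Gamma_k/2\le\Gamma_k$. Finally, $\frac\mu2\|y^k-x^*\|^2\le V_k\le\Gamma_k/L$. $\square$

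*Upper bound in Theorem 1.* Since $\varepsilon\le1/\kappa$, Lemma 3 requires $I=O(\mathcal N)$ iterations. Divide them into $\min\{S,I\}$ consecutive groups of nearly equal size. In a group ending at iteration $k$, use the unit $\upsilon=\sqrt{\eta\Gamma_k/(6d)}$. Within a group, $\Gamma$ varies by a factor $2^{O(\ell/S)}$. So the hypothesis of Lemma 3 holds for the format of Lemma 2 with

$$E=O\big(\log(nd\kappa)+\ell/S\big)=O(\Lambda).$$

Each iteration takes $r=O(\Psi(M,\Lambda))$ rounds.

It remains to check Definition 3. The server recursion has constant coefficients, so $y^k=\sum_{j<k}H_{k-j}\hat z^j$ for fixed scalars $H_1,H_2,\dots$. Send digit $j$ of iteration $k$ in round $(k+1)r-j$, and put $h_{(a-1)r+j}=H_aw_j/n$ for $a\ge1$ and $1\le j\le r$. Then $x^t=\sum_{s<t}h_{t-s}q^s$ satisfies $x^{kr}=y^k$. Oracle answers in the other rounds are ignored, and the grid changes only between groups. $\square$

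*Upper bound in Theorem 2.* Use EF21 with $g_i^{-1}=0$:

$$z_i^k=\nabla f_i(y^k)-g_i^{k-1},\qquad g_i^k=g_i^{k-1}+\mathcal D(z_i^k),\qquad y^{k+1}=y^k-\frac{g^k}{2L}.$$

Take a static format with $d\upsilon^2=\varepsilon^2/4$. Define $Z_k$ as before, and let $E_k=\frac1n\sum_i\|g_i^k-\nabla f_i(y^k)\|^2$. Smoothness gives

$$4Lf(y^{k+1})\le4Lf(y^k)-\|\nabla f(y^k)\|^2-\tfrac12\|g^k\|^2+E_k,\qquad Z_{k+1}\le2E_k+\tfrac12\|g^k\|^2.$$

With $W_k=4L(f(y^k)-\inf f)+2E_k$, these imply $Z_{k+1}\le2W_k$. If iteration $k+1$ does not overflow, then $E_{k+1}\le Z_{k+1}/32+\varepsilon^2/4$, and hence

$$W_{k+1}\le W_k-\|\nabla f(y^k)\|^2+\varepsilon^2/2.$$

Choose the range $C\sqrt{nL\Delta}$, which requires $E=O(\log d)$. We have $Z_0\le2L\Delta$ and $W_0\le5L\Delta$. By induction, $W_k=O(L\Delta)$ and no overflow occurs for $k\le\lceil10\mathcal N\rceil$. Summing the last display shows that one of these iterates is an $\varepsilon$-solution. The digits are sent as above. $\square$

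*Upper bound in Theorem 3.* Use the preceding methods with $S=\infty$ and $\lceil\log d\rceil$ levels. They take $O(\mathcal N)$ rounds. Spell the index of each level with $O(1+\log\log d/\log M)$ symbols. The server decodes each coordinate separately. $\square$

## C Dynamic Data Type: Lower Bounds

### C.1 Hard functions

Split $x$ into blocks $u_1,\dots,u_K\in\mathbb R^{d'}$, with $d'=\lfloor d/K\rfloor$, and some leftover coordinates. All workers hold the same function $F$, determined by unit vectors $v_1,\dots,v_K\in\mathbb R^{d'}$. Block $k$ is *hidden* if $|\langle v_k,u_k\rangle|\le\zeta\|u_k\|$.

**Lemma 4.** *Under the hypotheses of Theorem 1 or 2, there are integers $N=\Theta(\mathcal N)$ and $K\in(N,2N]$, a number $\zeta\in[1/\mathcal N,1/8]$, and a condition on $(u_k,v_k)$ called being **aligned**, with the following property. Every choice of unit vectors gives an admissible $F$ such that:*

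1. *An aligned block satisfies $|\langle v_k,u_k\rangle|\ge\|u_k\|/4>0$.*
2. *For each $\pi\le N$, some function $F_\pi$ depending only on $v_1,\dots,v_\pi$ has the same value and gradient as $F$ wherever block $\pi$ is not aligned and all later blocks are hidden.*
3. *If all blocks after the $N$-th are hidden, then $x$ is not an $\varepsilon$-solution.*

*Proof, strongly convex case.* Put

$$\rho=1-\sqrt{200/\kappa},\qquad\zeta=\frac{1-\rho}4,\qquad N=\Big\lfloor\frac{\ell}{8(1-\rho)}\Big\rfloor,\qquad K=2N.$$

For large $C_0$ we have $\rho\ge1/2$ and $N\ge1/(1-\rho)$. By scaling, we may take $L=200$ and $R^2=1/(1-\rho)$. Call block $k$ aligned if

$$|\langle v_k,u_k\rangle|\ge\|u_k\|/4\qquad\text{and}\qquad\zeta\rho^k/2\le\|u_k\|\le3\rho^k.\tag{4}$$

Property 1 is then immediate.

**Construction.** Define the convex functions

$$\omega_k(u)=\max\{\langle w,u\rangle:\|w\|\le1,\ |\langle w,v_k\rangle|\le\zeta\},$$

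$$B_k(u)=\omega_k(u)^2+\zeta^2\rho^{2k}+8(\|u\|-\rho^k)_+^2,$$

$$\Phi_k(u,u')=\max\big\{(\langle v_k,u\rangle-\langle v_{k+1},u'\rangle)^2,\ B_k(u)+B_{k+1}(u')\big\}.$$

Note that $\|u\|^2-\langle v_k,u\rangle^2\le\omega_k(u)^2\le\|u\|^2$ and $\omega_k(sv_k)=\zeta|s|$.

For convex $\varphi$, let $\varphi^\sharp(u)=\min_y\{\varphi(y)+45\|y-u\|^2\}$. This Moreau envelope is convex and $90$-smooth. We call the minimizer $y$ the proximal point. Set

$$F(x)=\frac{45}{47}\Big[(1-\langle v_1,u_1\rangle)^2+(1-\rho)\|u_K\|^2+\frac{(1-\rho)^2}{\rho}\|x\|^2\Big]+\sum_{k<K}\Phi_k^\sharp(u_k,u_{k+1}).$$

Each block occurs in at most two envelopes. So $F$ is $200$-smooth, and it is $(1-\rho)^2$-strongly convex. Each envelope is minimized at zero, which gives $\|\nabla F(0)\|\le2$.

**The minimizer.** The envelope of the first branch of $\Phi_k$ is $45/47$ times that branch. Substituting it for $\Phi_k^\sharp$ gives a quadratic minorant of $F$. Differentiation shows that this minorant is minimized at the point $\hat x$ with blocks $\rho^kv_k$ and leftover coordinates zero.

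Let $\delta=\rho^k(1-\rho)$. At $\hat x$, the proximal point of the first branch is

$$\big((\rho^k-\delta/47)v_k,\ (\rho^{k+1}+\delta/47)v_{k+1}\big).$$

There the first branch equals $(45\delta/47)^2$, while the second is at most $4\zeta^2\rho^{2k}+8(\delta/47)^2<\delta^2/3$. Hence $F$ equals its minorant at $\hat x$. So $x^*=\hat x$ and $\|x^*\|\le R$.

If all blocks after the $N$-th are hidden, then $\rho\ge4^{-(1-\rho)}$ gives

$$\|x-x^*\|^2\ge(1-\zeta^2)N\rho^{4N}\ge\tfrac{63}{64}\,\varepsilon R^2>\varepsilon^2R^2.$$

This proves property 3.

**Blocks that are not aligned decouple.** Let $y$ be the proximal point of $B_k$ at $u$. Subgradients of $B_k$ at $y$ have norm at most $18\|y\|$, so $\|y-u\|\le\|y\|/5$. If $2\langle v_k,y\rangle^2>B_k(y)$, the three terms of $B_k$ give

$$|\langle v_k,y\rangle|>\|y\|/\sqrt3,\qquad\|y\|>\zeta\rho^k/\sqrt2,\qquad\|y\|<2\rho^k.$$

Together with $\|y-u\|\le\|y\|/5$, these imply that $u$ satisfies (4).

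Therefore, if neither block $k$ nor block $k+1$ is aligned, their proximal points $y,y'$ satisfy

$$(\langle v_k,y\rangle-\langle v_{k+1},y'\rangle)^2\le B_k(y)+B_{k+1}(y').$$

Thus $\Phi_k^\sharp=B_k^\sharp+B_{k+1}^\sharp$ at that point. The difference of the two sides is differentiable and nonnegative everywhere, so their gradients also agree.

**Hidden blocks reveal nothing.** Let $\bar B_k$ be $B_k$ with $\omega_k$ replaced by the Euclidean norm. It does not depend on $v_k$, and $B_k^\sharp\le\bar B_k^\sharp$ everywhere.

Suppose $u\ne0$ is hidden. For any $y$, let $\bar y$ be its projection onto the line through $u$. Then $\omega_k(y)\ge\|\bar y\|$, so $B_k(y)\ge\bar B_k(\bar y)$. Also $\|y-u\|\ge\|\bar y-u\|$. Hence $B_k^\sharp(u)=\bar B_k^\sharp(u)$. The same holds at $u=0$, and the gradients agree as before.

For property 2, replace $\Phi_k^\sharp$ by $B_k^\sharp+B_{k+1}^\sharp$ for $k\ge\pi$. Then replace $B_k^\sharp$ by $\bar B_k^\sharp$ for $k>\pi$. $\square$

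*Proof, nonconvex case.* Take $\zeta=1/8$ and $K=N+1$. Fix smooth nonincreasing functions $\chi,\psi:[0,\infty)\to[0,1]$ such that:

- $\chi=1$ on $[0,1/4]$ and $\chi=0$ on $[1/2,\infty)$;
- $\psi$ is constant on $[0,1/8]$ and on $[4,\infty)$, and $\psi'\le-1/8$ on $[1/4,3]$.

With $r_0=0$ and $r_k=\|u_k-v_k\|$, define

$$F(x)=\sum_{k=1}^K\big[(\|u_k\|-1)_+^2-\chi(r_{k-1})\psi(r_k)\big].$$

This function is $L_0$-smooth for an absolute constant $L_0$, and $F(0)-\inf F\le K$. Call block $k$ aligned if $r_k<1/2$. Property 1 follows. Property 2 holds with $F_\pi$ obtained by deleting the products with $k>\pi$.

If block $K$ is hidden, there is a first $k$ with $r_k>1/4$. Differentiate in block $k$ along $(u_k-v_k)/r_k$. Every term contributes a nonnegative amount. If $r_k\le3$, the term $-\psi(r_k)$ contributes at least $1/8$. Otherwise $\|u_k\|>2$, and the first term contributes at least $2(\|u_k\|-1)^2/(\|u_k\|+1)\ge2/3$. So $\|\nabla F(x)\|\ge1/8$.

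Finally, replace $F$ by $(L\lambda^2/L_0)F(x/\lambda)$, where $\lambda=9L_0\varepsilon/L$, and rescale the alignment condition with it. Taking $K=\lfloor\mathcal N/(81L_0)\rfloor$ gives Assumption 1 and property 3. $\square$

### C.2 Random directions

Put $J=\lfloor(\log d')/8\rfloor$, $n_l=4^{J+l}$ and $\beta_l=(Jn_l)^{-1/2}$ for $1\le l\le J$. Let $v$ have $n_l$ entries of modulus $\beta_l$ for each $l$, in uniformly random distinct positions and with independent random signs. Its other entries are zero. Then $\|v\|=1$ and $\mathbb E\,vv^\top=I/d'$. For large $C_0$ we have $4^J\ge d^{1/5}$, and at most half the entries are nonzero.

A *menu* is a list $(\mathcal C_j)_{j\le d'}$ of subsets of $\mathbb R$. Its *pattern* is

$$\Pi=\{(j,l):\mathcal C_j\text{ contains a number of modulus in }[\beta_l/64,\,2\beta_l]\}.$$

The pattern is *thin* if each $j$ occurs in at most $J/256$ pairs.

**Lemma 5.** *Fix a family of menus with at most $\exp(d^{1/6})$ distinct patterns. With probability at least $1-1/d$, the following holds for every $u$ with $|\langle v,u\rangle|\ge\|u\|/4>0$. If the vector $z=\langle v,u\rangle u/\|u\|^2$ lies in $\prod_j\mathcal C_j$ for a menu in the family, then that menu's pattern is not thin.*

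*Proof.* Let $X_\Pi$ be the sum of $v_j^2$ over the pairs $(j,l)\in\Pi$ with $|v_j|=\beta_l$. For $z$ as in the statement,

$$\sum_j(2z_jv_j-z_j^2)=\frac{\langle v,u\rangle^2}{\|u\|^2}\ge\frac1{16}.$$

Each summand is at most $v_j^2$. It is at most $v_j^2/32$ unless $|v_j|/64\le|z_j|\le2|v_j|$. Hence $X_\Pi\ge1/32$ for the pattern of any menu containing $z$.

Now fix a thin pattern, and let $\phi_l$ be the fraction of $j$ with $(j,l)\in\Pi$. Then $\sum_l\phi_l\le J/256$. Place the entries of $v$ one at a time. Given the earlier placements, an entry of level $l$ lands in the pattern with probability at most $2\phi_l$. Since $J4^J\beta_l^2=4^{-l}\le1$,

$$\mathbb E\exp(J4^JX_\Pi)\le\prod_l(1+4\phi_l4^{-l})^{n_l}\le\exp(J4^J/64).$$

So $\Pr(X_\Pi\ge1/32)\le\exp(-J4^J/64)$. A union bound over the patterns finishes the proof. $\square$

### C.3 Proof of the lower bounds in Theorems 1–3

Suppose a method succeeds within $T$ rounds with probability at least $1/2$. For Theorem 3, put $\Lambda=\log d$. We may assume $T\le N\Lambda$, since otherwise the bounds hold. Draw $v_1,\dots,v_K$ independently as in C.2.

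**Step 1: directions are exposed one at a time.** Consider an auxiliary run with a counter $\pi$, initially $1$. In each round, increase $\pi$ by one if block $\pi$ of the query is aligned. Stop if $\pi=N+1$, and otherwise answer using $F_\pi$. Also stop after round $T$. On transcripts that no admissible function produces, define the method arbitrarily.

Let $t_k$ be the round in which the counter reaches $k$, with $t_1=0$ and $t_k=\infty$ if it never does. The seed and $v_1,\dots,v_{k-1}$ determine $t_k$, the queries through round $t_k$, and the messages before that round.

By Chebyshev's inequality, block $k$ of any one of these queries fails to be hidden with probability at most $1/(d'\zeta^2)$. The total over all queries and blocks is at most $(T+1)K/(d'\zeta^2)\le1/10$.

Outside this event, Lemma 4 shows that the auxiliary and real runs coincide until the former stops, and that success requires $t_{N+1}\le T$. In particular $T\ge N$. This proves the bounds when $M>\Lambda$, so assume $M\le\Lambda$.

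Put $\tau=\lfloor2T/N\rfloor$. Call $k\le N$ *fast* if $t_{k+1}-t_k\le\tau$. When $t_{N+1}\le T$, at least $N/2$ indices are fast. For large $C_0$, each of $n,T,M,\tau$ is at most $d^{1/100}$.

**Step 2: a fast step has few possible patterns.** Condition on the seed and $v_1,\dots,v_{k-1}$. For a grid method and a fast index $k$, coordinate $j$ of block $k$ in $x^{t_{k+1}}$ has the form

$$\sum_{s<t_k}\xi_s\,(q^s)_j+\langle y,\vartheta\rangle.\tag{5}$$

Here $(q^s)_j$ is the corresponding coordinate of $q^s$, and $y,\vartheta\in\mathbb R^{\tau\times M}$. The entry $\vartheta_{r,a}$ is the coefficient of $q^{t_{k+1}-r}$ times the $a$-th grid level of that round. The integer $y_{r,a}$ counts the workers who sent that level in this coordinate. If the step has fewer than $\tau$ rounds, pad $\vartheta$ with zeros. The vector $y$ ranges over a fixed set of at most $M^{n\tau}$ integer vectors, each of $\ell_1$-norm at most $n\tau$.

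Each parameter $(\xi,\vartheta)\in\mathbb R^P$, where $P\le T+M\tau$, defines a menu by letting $y$ vary in (5). This family is closed under scaling and does not depend on $v_k$.

A pattern is determined by the signs of $H\le4d'JM^{n\tau}$ affine functions of the parameter. An arrangement of $H$ hyperplanes in $\mathbb R^P$ has at most $\sum_{i\le P}2^i\binom Hi\le(2H+1)^P$ faces. So there are at most $\exp(d^{1/6})$ patterns.

Apply Lemma 5 for each $k\le N$. The total failure probability is at most $N/d\le1/10$. Hence there is a successful run on which Step 1 and all these applications hold. Fix such a run.

**Step 3: each fast step needs many scales.** For a fast $k$, let $u$ be the aligned block and put $\lambda=\langle v_k,u\rangle/\|u\|^2$. Take any representation (5) of $u$. By Lemma 5, the menu with parameter $\lambda(\xi,\vartheta)$ has a coordinate that meets more than $J/256$ levels.

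Keep every tenth of these levels. Since $\beta_{l+1}=\beta_l/2$, we obtain menu values $z_1,z_2,\dots$ in this one coordinate with $|z_{i+1}|\le|z_i|/8$. Each difference $z_i-z_{i+1}$ has modulus between $\frac78|z_i|$ and $\frac98|z_i|$, and the first sum in (5) cancels from it. Dividing the differences by $\lambda$ and reversing their order gives a doubling chain of length at least $c\log d$ in

$$D(\vartheta)=\{\langle y,\vartheta\rangle:y\in\mathbb Z^{\tau\times M},\ \|y\|_1\le2n\tau\}.$$

Lemma 1 now yields

$$M\tau\log(2n\tau)\ge c\log d.\tag{6}$$

In the strongly convex case we can also locate the chain. By (4), $1/|\lambda|\in[\zeta\rho^k/2,\,12\rho^k]$. The definition of $\beta_l$ then places all its moduli in

$$[\rho^k/d,\ \rho^k].\tag{7}$$

**Step 4: one type must serve many steps.** This step concerns only Theorem 1. We claim that

$$M\tau\log(2n\tau)\ge c\,\ell/S.\tag{8}$$

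If $S>N/4$, then $\ell/S=O(1)$ and the claim is trivial. Otherwise, at most $S-1$ steps contain rounds from more than one phase. So some phase wholly contains at least $N/(4S)$ fast steps.

For these steps use the representation in Definition 3. Their chains all lie in one set $D(\vartheta)$, where $\vartheta_{r,a}$ is $h_r$ times the $a$-th level of that phase's grid.

Let $g=\lceil\log(2d)/(1-\rho)\rceil$, so that $\rho^g\le1/(2d)$. Select every $g$-th of these fast steps, starting with the first. Their intervals (7) are separated by factors of at least two, so their chains concatenate. The resulting doubling chain has length at least

$$\frac{N}{4Sg}\cdot c\log d=\Omega(\ell/S).$$

Lemma 1 proves (8).

Since $\log(2n\tau)\le\log(2n)\log(2\tau)$, inequalities (6) and (8) give $\tau\ge c\,\Psi(M,\Lambda/\log(2n))$. As $T\ge N\tau/2$, Theorem 1 follows. Inequality (6) alone gives Theorem 2.

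**Step 5: coordinatewise servers.** Step 1 is unchanged. In Step 2, fix the length of the fast step and the side information sent during it. There are at most $\tau2^{\tau d^{1/10}}$ choices. Each leaves at most $M^{n\tau}$ possible values per coordinate. Scaling this menu by a real parameter produces at most $2H+1$ patterns, so Lemma 5 applies again.

One value meets at most eight levels. A pattern that is not thin therefore requires $8M^{n\tau}>J/256$, which gives $\tau\ge c\log\log d/(n\log M)$. Together with $T\ge N$ and $T\ge N\tau/2$, this proves Theorem 3. $\square$

## D Static Data Type

*Proof of Theorem 4, part 1.* The case $h\equiv0$ is trivial. Let $h_r$ be the first nonzero coefficient. Let $g>0$ bound from below the gaps between the finitely many possible values of $q^t$.

If $x^t\to a$, there are a rational $a'$ and a time $t_0\ge r$ with $|x^t-a'|<g|h_r|/2$ for all $t\ge t_0$. This inequality determines $q^{t-r}$ from the earlier sums. So the whole sequence is determined by $a'$, $t_0$ and a finite prefix. There are countably many such choices. $\square$

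*Proof of part 2.* Constants may depend on $m,n,Q$, and we may assume $T\ge2$. Absorb the grid's scale into $h$, so that the $q^t$ are bounded integers. Write $H(z)=\sum h_jz^j=B(z)/A(z)$, where the coefficients of $A$ have $\ell_1$-norm one and $B(z)=\sum_{j=1}^mb_jz^j$.

For each target fix one successful sequence, with generating functions $X(z)=\sum x^tz^t$ and $Y(z)=\sum q^tz^t$. Both converge in the unit disc, and $AX=BY$. Put $\delta_t=q^t-q^{t-1}$. Multiplying by $1-z$ and comparing coefficients gives

$$\Big|\sum_{j=1}^mb_j\delta_{t-j}\Big|\le2\varepsilon\qquad(t>T+m).\tag{9}$$

*Case 1: for some target, the vectors $(\delta_{t-1},\dots,\delta_{t-m})$ in (9) span $\mathbb R^m$.* They are bounded integer vectors, so Cramer's rule gives $\sum_j|b_j|\le C\varepsilon$.

Choose $r\in[1-1/T,\,1-1/(2T)]$ at distance at least $c/T$ from the modulus of every root of $A$. Each root $p$ then satisfies $|z-p|\ge c(1+|p|)/T$ on the circle $|z|=r$. Factoring $A$ gives $|A(z)|\ge cT^{-m}$ there. Parseval's identity for the target $a=1$ yields

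$$cT\le\sum_t|x^t|^2r^{2t}\le C\varepsilon^2T^{2m}\sum_t|q^t|^2r^{2t}\le C\varepsilon^2T^{2m+1}.$$

Hence $T\ge c\varepsilon^{-1/m}$.

*Case 2: for every target, these vectors lie in a hyperplane through zero.* The hyperplane can be taken from a finite list depending only on $m,n,Q$. It gives a recurrence that determines the tail $(q^t)_{t\ge T}$ from $q^T,\dots,q^{T+m}$. So at most $C$ tails occur, and at least $c/\varepsilon$ targets with mutual distances at least $5\varepsilon$ share a tail.

Fix one such target $a'$, with generating functions $X',Y'$. For each target $a$ in this group, $P=Y-Y'$ is a polynomial of degree less than $T$ with bounded integer coefficients. The rational function $(1-z)HP=(1-z)(X-X')$ has a finite limit as $z\uparrow1$, within $2\varepsilon$ of $a-a'$. Different targets therefore give different limits.

If $H$ has no pole at $1$, all these limits vanish. Otherwise let $k\le m$ be the order of the pole. Each limit is then a fixed multiple of $P^{(k-1)}(1)/(k-1)!$, an integer of modulus at most $CT^k$. In either case $c/\varepsilon\le CT^m$. $\square$

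*Optimality of the exponent.* Take $H(z)=\upsilon z/(1-z)^m$. For positive integers $k_1,\dots,k_m$, the Prouhet-type polynomial

$$\frac{\prod_{j=1}^m(1-z^{k_j})}{1-z}$$

has integer coefficients of modulus at most $2^m$. Sending these coefficients takes $\sum_jk_j$ rounds and permanently shifts a coordinate by $\upsilon k_1\cdots k_m$. By its base-$k$ expansion, every integer of modulus less than $k^m$ is a signed sum of at most $m$ such products with all $k_j\le k$. It can therefore be sent in $m^2k$ rounds.

Put $\upsilon=\varepsilon R/(2\kappa n\sqrt d)$. Run gradient descent, with worker $i$ rounding each coordinate of its contribution $-\nabla f_i(y)/(nL)$ to a multiple of $\upsilon$. Then

$$\|y^{k+1}-x^*\|\le(1-1/\kappa)\|y^k-x^*\|+n\upsilon\sqrt d,$$

so $O(\kappa\log(1/\varepsilon))$ steps suffice. The iterates stay within $O(R)$ of the origin. For fixed $m,n,d,\kappa$, the transmitted integers are therefore $O(1/\varepsilon)$, and each step takes $O(\varepsilon^{-1/m})$ rounds. Afterwards the workers send zeros and the iterate stays fixed. $\square$
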